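# Landscape Guarantees for Non-convex Video Completion with Strong Temporal Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Maps of the ionospheric total electron content (TEC) are observed through a mask with large moving holes. The VISTA method of Sun et al. fills the holes by factorizing each frame and penalizing differences between consecutive frames. Its objective is non-convex, and strong smoothing makes it badly conditioned. Condition-number theory then asks for an operating rank that is polynomial in the smoothing weight. In this paper, we show that a squared logarithm suffices.

Suppose that the loss is nonnegative, convex and $\beta$-smooth, that loss plus smoothing is $\alpha$-strongly convex, and that $\beta/\alpha$ is bounded. Let $L=\log(3+2\lambda_2/\alpha)$, where $\lambda_2$ is the smoothing weight. For operating rank $r\gtrsim kL^2$, every second-order stationary point is within a factor $1+O(kL^2/r)$ of the best video of rank $k$. The order $k/r$ cannot be improved. If a rank-$k$ video varies slowly, and its nonzero singular values dominate its residuals and the ridge weight, then every such point is at least as good as that video. We deduce an error bound for such videos under Gaussian noise, for deterministic masks that reveal each pixel a fixed fraction of the time. With a positive ridge weight and any amount of damping, the VISTA iteration converges to a second-order stationary point from almost every start.

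## 1. Introduction

### 1.1 Introduction to Videos with Moving Missing Patches

TEC is measured by ground receivers, so TEC maps have little data over the oceans. In coordinates that follow the Sun, the oceans drift across the map, and a pixel can stay hidden for many frames before it returns. One frame may say almost nothing about the interior of a hole. The information must be carried in from other times.

Sun et al. [1] proposed VISTA for this purpose. It adds temporal smoothing and auxiliary maps to the softImpute-ALS method of [2]. Their theory concerns descent and stationarity, and it leaves the quality of the stationary point open. They run the method at the largest possible rank, and they name the combination of their penalties with a non-convex low-rank model as a direction for research. We address both questions.

### 1.2 Low-Rank Video Reconstruction Problem

A *video* is a sequence $M=(M_1,\dots,M_T)$ of $m\times n$ matrices. It has *rank at most $k$* if every frame does. We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. For any sequence, $\|M\|^2=\sum_t\|M_t\|^2$.

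Let $X_t$ be observed on the set $\Omega_t$, let $P_{\Omega_t}$ set the other entries to zero, and let $Y_t$ be a complete auxiliary map. Fix an *operating rank* $r\le\min(m,n)$ and put $M_t=A_tB_t^\top$, with $A_t\in\mathbb R^{m\times r}$ and $B_t\in\mathbb R^{n\times r}$. For weights $\lambda_1,\lambda_2,\lambda_3\ge0$, VISTA minimizes

$$
\begin{aligned}
F(A,B)={}&\frac12\sum_t\|P_{\Omega_t}(X_t-M_t)\|^2+\frac{\lambda_1}{2}\big(\|A\|^2+\|B\|^2\big)\\
&+\frac{\lambda_2}{2}\sum_{t\ge2}\|M_t-M_{t-1}\|^2+\frac{\lambda_3}{2}\|Y-M\|^2 .
\end{aligned}\tag{1}
$$

We call $(A,B)$ a *second-order point* if $\nabla F=0$ and $\nabla^2F\succeq0$ there. Every local minimizer is one. The question is how large $r$ must be for every second-order point to compete with the best video of rank $k$.

### 1.3 Literature Review on Non-convex Matrix Completion

For one incoherent matrix sampled at random, suitably regularized factorizations have no spurious local minima [3]. These results do not cover patches.

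A second line of work replaces random sampling by a bound on the condition number $\bar\kappa$ of the convex objective.

- Ha, Liu and Barber [4], building on [5], show that second-order points are as good as every matrix of rank $k$ when $r>\bar\kappa^2k$.
- In the positive semidefinite case with an optimum of rank $k$, Zhang [6] proves global optimality when $r>\frac14(\bar\kappa-1)^2k$. He also shows that the quadratic dependence is necessary.
- Nuclear-norm versions are studied in [7, 8].

These theorems concern one matrix. Even if they are applied frame by frame, moving patches defeat them. Suppose that $\lambda_3=0$ and that a pixel is hidden for $h$ consecutive frames. On perturbations of that pixel in those frames, the Hessian in $M$ is $\lambda_2$ times a block of the path Laplacian. Hence $\bar\kappa\gtrsim h^2$ for every $\lambda_2>0$, and the thresholds become $r\gtrsim kh^4$. Under the conditions of Section 4, we need only $r\gtrsim k\log^2(2h)$.

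Work on dynamic matrix recovery [9, 10] pools randomly sampled neighboring frames through local weights. It does not treat the coupled landscape of (1), and we know of no earlier guarantee for that landscape at small rank.

Our proofs borrow two ideas. Averaging the second variation over a family of directions goes back to Lawson and Simons [11], and it is used for synchronization problems in [12, 13]. Of these, [12] obtains an error of order $1/r$. Testing an elliptic equation against a logarithm is a device of Moser [14]. What we add is a family of directions that is coherent over time, together with a matrix logarithmic estimate that bounds its cost.

## 2. Methodology

Section 2.1 places (1) in a more general model. Section 2.2 describes the algorithm, and Section 2.3 states the main results.

### 2.1 Extension of the VISTA Model

Let $w_{tu}=w_{ut}\ge0$ be the edge weights of a graph on the frames. For any sequence of matrices of equal size, put

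$$
\mathcal D(M)=\sum_{t<u}w_{tu}\|M_t-M_u\|^2,\qquad d=\max_t\sum_{u\ne t}w_{tu}.
$$

Given a loss $\ell$ on videos, define $f=\ell+\frac12\mathcal D$ and

$$
F(A,B)=f(M)+\frac{\lambda_1}{2}\big(\|A\|^2+\|B\|^2\big),\qquad H(M)=f(M)+\lambda_1\sum_t\|M_t\|_* .
$$

The minimum of $F$ over the factorizations of a video $M$ of rank at most $r$ is $H(M)$; see [2].

**Assumption A.** The loss $\ell$ is nonnegative and twice continuously differentiable. There are $\alpha,\beta>0$ such that $0\preceq\nabla^2\ell\preceq\beta I$ and $\nabla^2f\succeq\alpha I$ everywhere.

We set

$$
\kappa=\beta/\alpha,\qquad L=\log(3+d/\alpha),\qquad \mathcal B(N,M)=f(N)-f(M)-\langle\nabla f(M),N-M\rangle .
$$

Testing on constant videos gives $\kappa\ge1$. Note that smoothing helps to make $\alpha$ large but does not enter $\beta$. The usual condition number of $f$ is of order $\kappa+d/\alpha$, which can be far larger than $\kappa$.

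For (1), the graph is a path, $d\le2\lambda_2$ and $\beta=1+\lambda_3$. Assumption A holds if $\lambda_3>0$. It also holds if $\lambda_2>0$ and every pixel is observed at least once.

### 2.2 Description of the Algorithm

Let $c_t=1+\lambda_3+\lambda_2(\mathbf 1_{t>1}+\mathbf 1_{t<T})$. One sweep for (1) updates $A_1,\dots,A_T,B_1,\dots,B_T$ in turn by

$$
\begin{aligned}
A_t&\leftarrow A_t-\rho\,\nabla_{A_t}F\,(c_tB_t^\top B_t+\lambda_1I)^{-1},\\
B_t&\leftarrow B_t-\rho\,\nabla_{B_t}F\,(c_tA_t^\top A_t+\lambda_1I)^{-1}.
\end{aligned}\tag{2}
$$

For $\rho=1$ these are the ridge regressions of [1]. We take any $\rho\in(0,1)$, which averages each new factor with the old one.

### 2.3 Theoretical Properties of the Objective and the Algorithm

In the next two theorems, $C$ is a large absolute constant and $c$ is a small one. Both theorems assume that the integer $k\ge1$ satisfies

$$
\varepsilon:=C\,\kappa\,(\kappa+L^2)\,\frac kr\le1. \tag{3}
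$$

The first result needs no model for the data.

**Theorem 2.1.** *Suppose that Assumption A and (3) hold. Let $N$ minimize $H$ among videos of rank at most $k$. Then every second-order point $(A,B)$, with $M_t=A_tB_t^\top$, satisfies*

$$
F(A,B)+\tfrac12\mathcal B(N,M)\le(1+\varepsilon)H(N).
$$

The proof is in Section A.2 of the Supplement.

For fixed $\kappa$ and $L$, the factor $1+\varepsilon$ does not depend on $m$, $n$, $T$, $\lambda_1$ or the shape of the graph. Suppose that the convex problem $\min H$ has a solution of rank at most $k$. Then every second-order point is within this factor of the convex optimum, and $\|M-N\|^2\le4\varepsilon H(N)/\alpha$.

The loss $\varepsilon$ disappears when the comparison video is slow and stands clear of its residuals. This video need not minimize anything, so it can be the true signal.

**Theorem 2.2.** *Suppose that Assumption A and (3) hold. Let $N$ be a video of rank at most $k$ whose nonzero singular values are all at least $\sigma>0$. Suppose that, for every $t$,*

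$$
\sum_uw_{tu}\|N_t-N_u\|^2\le\alpha\sigma^2,\qquad \lambda_1+L\,\|\nabla_t\ell(N)\|_{\rm op}\le c\,\alpha\sigma , \tag{4}
$$

*where $\nabla_t$ is the gradient in frame $t$. Then every second-order point satisfies*

$$
F(A,B)+\tfrac12\mathcal B(N,M)\le H(N).
$$

*If $N$ also minimizes $H$ among videos of rank at most $r$, then every second-order point is a global minimizer and has $M=N$.*

The proof is in Section A.3.

On a path, the first condition in (4) lets $N$ move by about $\sigma$ during one smoothing window of $\sqrt{\lambda_2/\alpha}$ frames. Nothing is assumed about the second-order point. Its rank may vary, and its singular subspaces may jump between frames.

This last freedom is the main difficulty. Perturbing a single frame costs $\lambda_2$, so a useful perturbation must extend over many frames. It must also be tangent to the rank constraint in each of them. We build such perturbations from one Gaussian matrix shared by all frames. Their cost is, roughly, the smoothing energy of the square root of $M$. The first-order equations bound that energy up to a logarithm.

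The last result connects these theorems to the iteration.

**Theorem 2.3.** *Consider (1) with $\lambda_1>0$, and let $0<\rho<1$. From every start, the iterates (2) converge to a stationary point. For Lebesgue-almost every start, the limit is a second-order point.*

The proof, in Section A.4, follows the standard arguments of [15, 16]. The theorem covers independent Gaussian starting factors. It does not cover $\rho=1$, and it gives no bound on the number of sweeps.

## 3. Worst-Case Studies

We now examine how much can be improved. In this section the objective is (1), every pixel is observed and $\lambda_1=\lambda_3=0$. Thus $\alpha=\beta=\kappa=1$. Without smoothing, every local minimizer would be a truncated singular value decomposition of each frame. The bad minimizers below are therefore created by the smoothing alone.

**Theorem 3.1.** *Let $1\le k\le r$, $m=n=2r+k$, $T\ge2$ and $\lambda_2\ge6r/k$. There are data, a constant video $N$ of rank $k$ and a local minimizer $(A,B)$ such that*

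$$
F(A,B)\ge\Big(1+\frac{k}{20r}\Big)H(N)>0 .
$$

*The nonzero singular values of $N$ equal $1$, and $\|\nabla_t\ell(N)\|_{\rm op}\le3$ for all $t$.*

So for bounded $\kappa$, the error in Theorem 2.1 is optimal up to the factor $L^2$. The same example shows that the residual condition in (4) is needed, up to the factor $L$ and a constant.

Approximation also cannot be avoided by assuming that the convex optimum has low rank.

**Theorem 3.2.** *Let $m=n\ge2$, $r=n-1$ and $T=n^2$. For every sufficiently large $\lambda_2$, there are data for which the unconstrained minimizer of $H$ has rank one, while $F$ has a local minimizer that is not global.*

Both theorems are proved in Section A.5.

## 4. Video Reconstruction Results

We return to moving patches. Say that the masks have *coverage* $(h,q)$, for an integer $1\le h\le T$ and $0<q\le1$, if every pixel is observed in at least $qh$ of any $h$ consecutive frames. Whole rows, columns or frames may be missing. For a periodic mask, one can take $h$ to be the period and $q$ to be the smallest fraction of time that a pixel is visible.

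Let $N$ be a fixed video of rank at most $k$. Assume that its nonzero singular values are at least $\sigma$ and that $\|N_{t+1}-N_t\|\le v$ for all $t$. Let $X=N+\xi$, where $\xi$ has independent $\mathcal N(0,\varsigma^2)$ entries. The auxiliary maps may depend on the data. Put $\bar n=m+n+\log T$.

**Theorem 4.1.** *Consider (1) with deterministic masks of coverage $(h,q)$, with $\lambda_2=h^2$ and $\lambda_3\le1$. There is a constant $C_q$, depending only on $q$, such that the following holds with probability at least $1-e^{-(m+n)}$. If $r\ge C_qk\log^2(2h)$ and*

$$
\sigma\ge C_q\Big[hv+\lambda_1+\log(2h)\big(\varsigma\sqrt{\bar n}+\lambda_3\max_t\|Y_t-N_t\|_{\rm op}\big)\Big],
$$

*then every second-order point satisfies*

$$
\frac1T\|M-N\|^2\le C_q\Big[h^2v^2+\frac{\varsigma^2r\bar n}{h}+k\lambda_1^2+\frac{\lambda_3^2}{T}\|Y-N\|^2\Big].
$$

The proof is in Section A.6.

The error is measured on all pixels, including those inside the patches, and no incoherence is required. The first term is the drift of the signal over one window. The second is the usual variance of a rank-$r$ fit, divided by the window length. The last two are the biases from the ridge penalty and the auxiliary maps. When $\lambda_1>0$, Theorem 2.3 shows that the bound applies to the limit of (2) from almost every start.

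## 5. Conclusion

In this paper, we showed that a smoothing penalty across frames enters the required operating rank only through a logarithm, once $\kappa$ is fixed. Under Assumption A and (3), all second-order points are nearly as good as the best video of rank $k$. For slow and strong signals under masks with fixed coverage, they all average the noise over the smoothing window.

Several questions remain. We do not know whether the factor $L^2$ is necessary. Our constants are not optimized, so the results do not prescribe a rank for maps of size $181\times361$. The gain over condition-number bounds arises for strong smoothing, whereas the experiments in [1] use $\lambda_2<1$. It would be useful to test the strong-smoothing regime on TEC data, and to bound the running time of (2).

## Supplement

## A. Proofs of Theoretical Results

### A.1 Preliminary Lemmas

The symbol $\lesssim$ hides an absolute constant.

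Let $P,Q$ be symmetric, with orthonormal eigenpairs $(p_i,x_i)$ and $(q_j,y_j)$, and put $c_{ij}=\langle x_i,y_j\rangle^2$. For scalar functions $g_1,g_2$,

$$
\langle g_1(P)-g_1(Q),\,g_2(P)-g_2(Q)\rangle=\sum_{i,j}c_{ij}\,\big(g_1(p_i)-g_1(q_j)\big)\big(g_2(p_i)-g_2(q_j)\big). \tag{A.1}
$$

In particular, a function that is Lipschitz on the two spectra is Lipschitz in Frobenius norm, with the same constant.

For an $m\times n$ matrix $M$, let $\hat M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$, and let $\hat M=\hat M^+-\hat M^-$ be its decomposition into positive and negative parts. The positive eigenvalues of $\hat M$ are the nonzero singular values of $M$. With $J=\operatorname{diag}(I_m,-I_n)$,

$$
J\hat MJ=-\hat M,\qquad J\hat M^+J=\hat M^-,\qquad \operatorname{tr}\hat M^+=\|M\|_*,\qquad\langle\hat G,\hat M^+\rangle=\langle G,M\rangle .
$$

If $\Pi$ projects onto the range of $\hat N^+$, then

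$$
\langle\hat M^-,\hat N^+\rangle\le\tfrac12\|M-N\|^2,\qquad\langle(\hat M^-)^2,\Pi\rangle\le2\|M-N\|^2. \tag{A.2}
$$

To see this, take $P=\hat M$ and $Q=\hat N$. The left sides are the sums of $c_{ij}|p_i|q_j$ and $c_{ij}p_i^2$ over $p_i<0<q_j$, while $\sum c_{ij}(p_i-q_j)^2=2\|M-N\|^2$.

For a video $M$, put $G_t=\nabla_tf(M)$ and $S_t=\lambda_1I+\hat G_t$. We call $M$ *stationary* if $S_t\hat M_t^+=0$ for all $t$. Conjugating by $J$ then gives

$$
S_t\hat M_t=-2\lambda_1\hat M_t^-. \tag{A.3}
$$

**Lemma A.1.** *Let $(A,B)$ be a second-order point. Then $M$ is stationary and $F(A,B)=H(M)$. Moreover, there are $W_t\in\mathbb R^{(m+n)\times r}$ with $W_tW_t^\top=\hat M_t^+$ such that, for all $\Delta_t$ of the same size,*

$$
-\sum_t\langle S_t,\Delta_t\Delta_t^\top\rangle\le4\beta\|K\|^2+4\mathcal D(K),\qquad K_t=\Delta_tW_t^\top .
$$

*Proof.* The first-order conditions are $G_tB_t=-\lambda_1A_t$ and $G_t^\top A_t=-\lambda_1B_t$. With $\dot M_t=\dot A_tB_t^\top+A_t\dot B_t^\top$, the second-order condition is

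$$
\nabla^2f(M)[\dot M,\dot M]+\sum_t\big(2\langle G_t,\dot A_t\dot B_t^\top\rangle+\lambda_1\|\dot A_t\|^2+\lambda_1\|\dot B_t\|^2\big)\ge0. \tag{A.4}
$$

We first arrange that the factors are balanced, meaning $A_t^\top A_t=B_t^\top B_t$. For $\lambda_1>0$ this follows from the first-order conditions.

Let $\lambda_1=0$. A frame of rank $r$ can be balanced by a change of variables $(A_tO,B_tO^{-\top})$, which leaves $F$ invariant. In a frame of lower rank, one factor has a unit null vector, say $A_tz=0$. As in [4], take $\dot A_t=\epsilon xz^\top$ and $\dot B_t=\epsilon^{-1}yz^\top$ in (A.4), and let $\epsilon\to0$. This gives $x^\top G_ty\ge0$ for all $x,y$, so $G_t=0$. The frame then enters (A.4) only through $\dot M_t$. Passing to balanced factors can only shrink the column spaces of the factors, and hence the set of possible $\dot M_t$. So both conditions persist.

Now let $W_t=2^{-1/2}\binom{A_t}{B_t}$. Then $S_tW_t=0$ and $W_t^\top JW_t=0$. The positive semidefinite matrices $W_tW_t^\top$ and $JW_tW_t^\top J$ have product zero and difference $\hat M_t$. Hence $W_tW_t^\top=\hat M_t^+$, and taking traces gives $F(A,B)=H(M)$.

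With $\Delta_t=2^{-1/2}\binom{\dot A_t}{\dot B_t}$, the sum in (A.4) equals $2\sum_t\langle S_t,\Delta_t\Delta_t^\top\rangle$. Also $\dot M_t=2\big((K_t)_{12}+(K_t)_{21}^\top\big)$ is a fixed linear function of $K_t$, of norm at most $\sqrt8$. The first term of (A.4) is therefore at most $8\beta\|K\|^2+8\mathcal D(K)$. ∎

Throughout, let $\psi(y)=\arctan\sqrt{\max(y,0)}$. The next lemma averages the second-order condition.

**Lemma A.2.** *Let $(A,B)$ be a second-order point and let $\tau_t>0$. Put $\Theta_t=\psi(\hat M_t/\tau_t)$, suppose that $\|\sin\Theta_t\|^2\le r/2$, and set*

$$
P_t=\frac{\sin\Theta_t}{(r-\|\sin\Theta_t\|^2)^{1/2}} .
$$

*For any matrices $D_t$ of equal size with $m+n$ rows,*

$$
-\sum_t\frac{\langle S_t,D_tD_t^\top\rangle}{\tau_t}\le4\beta\|K\|^2+4\mathcal D(K),\qquad K_t=D_t\otimes P_t .
$$

*Moreover, $\|P_t\|^2\le2\|\sin\Theta_t\|^2/r$ and $\|P_t-P_u\|^2\le8\|\Theta_t-\Theta_u\|^2/r$.*

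*Proof.* Write $W_t=U\operatorname{diag}(\sqrt{z_i})O^\top$, where $U$ has $r$ orthonormal columns and $O$ is orthogonal. Let $V_t=U\operatorname{diag}(\cos\psi(z_i/\tau_t))O^\top$. Then

$$
\|V_t\|^2=r-\|\sin\Theta_t\|^2,\qquad V_tW_t^\top=\sqrt{\tau_t}\,\sin\Theta_t .
$$

Let $\Gamma$ be a standard Gaussian matrix, the same for all $t$, and take

$$
\Delta_t=\frac{D_t\Gamma V_t}{\sqrt{\tau_t}\,\|V_t\|}.
$$

Then $\mathbb E\,\Delta_t\Delta_t^\top=D_tD_t^\top/\tau_t$ and $\Delta_tW_t^\top=D_t\Gamma P_t$. We also have $\mathbb E\langle D_t\Gamma P_t,D_u\Gamma P_u\rangle=\langle D_t\otimes P_t,D_u\otimes P_u\rangle$. Taking expectations in Lemma A.1 proves the first claim.

For the last claims, note that $x\mapsto x/\sqrt{r-\|x\|^2}$ is $\sqrt{8/r}$-Lipschitz on the ball $\|x\|^2\le r/2$, and apply (A.1) to the sine. ∎

From now on each edge is given one orientation $(t,u)$. For a sequence $V$ we write $\partial V=V_t-V_u$, and $\sum_{\rm ed}$ denotes the sum over edges with weights $w_{tu}$. Thus $\mathcal D(V)=\sum_{\rm ed}\|\partial V\|^2$. The next lemma bounds the variation of the angle matrices, using only stationarity.

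**Lemma A.3.** *Let $V$ be a stationary video with $p_t=\operatorname{rank}V_t\le p$. Let $s_t$ be the Euclidean norm of the $p_t$ largest singular values of $\nabla_t\ell(V)$. Then*

$$
\lambda_1^2\sum_tp_t\le\|s\|^2. \tag{A.5}
$$

*Let $\tau_t>0$ and $\omega_t\ge0$ satisfy $\partial\tau\ge0$ and $\partial\omega\ge0$ on every edge. Put $\Theta_t=\psi(\hat V_t/\tau_t)$. For $\delta>0$ and $\Lambda=1+\log(1+1/\delta)$,*

$$
\sum\nolimits_{\rm ed}\omega_u\tau_u\|\partial\Theta\|^2\lesssim I_1+I_2+I_3+I_4,
$$

*where*

$$
\begin{aligned}
I_1&=\Lambda\sum_t\omega_t\sqrt{p_t}\,s_t,&
I_2&=\Lambda\sqrt p\,\sum\nolimits_{\rm ed}\|\partial V\|\Big(\partial\omega+\frac{\omega_u\,\partial\tau}{\tau_u}\Big),\\
I_3&=\sum\nolimits_{\rm ed}\frac{\omega_u(\partial\tau)^2}{\tau_t}\|\sin\Theta_t\|^2,&
I_4&=d\,\delta\sum_t\omega_t\tau_tp_t .
\end{aligned}
$$

*Proof.* Let $\Phi_t\succeq0$ have range contained in that of $\hat V_t^+$. Stationarity gives $\langle S_t,\Phi_t\rangle=0$, where $S_t$ is formed at $V$. We have $\nabla_tf(V)=R_t+\sum_uw_{tu}(V_t-V_u)$ with $R_t=\nabla_t\ell(V)$. Summing over $t$ and using the trace inequality,

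$$
\sum\nolimits_{\rm ed}\langle\partial\hat V,\partial\Phi\rangle+\lambda_1\sum_t\operatorname{tr}\Phi_t=-\sum_t\langle\hat R_t,\Phi_t\rangle\le\sum_t\|\Phi_t\|_{\rm op}\sqrt{p_t}\,s_t. \tag{A.6}
$$

For $\Phi_t=\mathbf 1_{(0,\infty)}(\hat V_t)$, the edge terms are nonnegative by (A.1). The Cauchy–Schwarz inequality then gives (A.5).

Next let $\chi=\max(\psi-\psi(\delta),0)$ and $\varphi(y)=\int_{-\infty}^y\chi'(x)^2dx$. For $x>0$ we have $\psi'(x)^2=1/(4x(1+x)^2)$. Hence $0\le\varphi\le\Lambda$ and $0\le y\varphi'(y)\le1$. By Cauchy–Schwarz,

$$
(\chi(y)-\chi(y'))^2\le(y-y')(\varphi(y)-\varphi(y')). \tag{A.7}
$$

Take $\Phi_t=\omega_t\varphi(\hat V_t/\tau_t)$, and split

$$
\partial\Phi=\omega_u\big[\varphi(\hat V_t/\tau_u)-\varphi(\hat V_u/\tau_u)\big]+\big[\omega_t\varphi(\hat V_t/\tau_t)-\omega_u\varphi(\hat V_t/\tau_u)\big].
$$

The second bracket has rank at most $p$. Its operator norm is at most $\Lambda\,\partial\omega+\omega_u\log(\tau_t/\tau_u)$, and $\log(\tau_t/\tau_u)\le\partial\tau/\tau_u$. We apply (A.1) and (A.7) to the first bracket. Then (A.6) yields

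$$
\sum\nolimits_{\rm ed}\omega_u\tau_u\|\chi(\hat V_t/\tau_u)-\chi(\hat V_u/\tau_u)\|^2\le I_1+\sqrt2\,I_2 .
$$

It remains to make two replacements. First, $0\le\psi-\chi\le\sqrt\delta$, and this difference vanishes on $(-\infty,0]$. Replacing $\chi$ by $\psi$ therefore costs a constant times $\delta\sum_{\rm ed}\omega_u\tau_u(p_t+p_u)$, which is at most $I_4$.

Second, for $a\ge1$ and $x\ge0$, concavity gives $\arctan(ax)-\arctan x\le(a-1)\sin(\arctan x)$. With $a=\sqrt{\tau_t/\tau_u}$,

$$
\tau_u\|\psi(\hat V_t/\tau_u)-\Theta_t\|^2\le(\sqrt{\tau_t}-\sqrt{\tau_u})^2\|\sin\Theta_t\|^2\le\frac{(\partial\tau)^2}{\tau_t}\|\sin\Theta_t\|^2 .
$$

So replacing $\psi(\hat V_t/\tau_u)$ by $\Theta_t$ costs a constant times $I_3$. ∎

**Common setup for Theorems 2.1 and 2.2.** Let $M$ come from a second-order point, with matrices $S_t$, and let $N$ have rank at most $k$. Put

$$
E=N-M,\qquad e_t=\|E_t\|,\qquad\mathcal B=\mathcal B(N,M),\qquad\gamma=\sqrt{k/r}.
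$$

By (3) we may assume $\gamma\le1/4$. Standard inequalities for smooth convex functions give

$$
\alpha\|E\|^2\le2\mathcal B,\qquad\mathcal D(E)\le2\mathcal B,\qquad\|\nabla\ell(N)-\nabla\ell(M)\|^2\le2\beta\mathcal B. \tag{A.8}
$$

Since $\langle S_t,\hat M_t^+\rangle=0$,

$$
H(M)-H(N)+\mathcal B=-\sum_t\langle S_t,\hat N_t^+\rangle. \tag{A.9}
$$

For a number $\tau_0>0$ to be chosen, let $\tau_t=\tau_0+e_t/\sqrt k$. Orient each edge so that $e_t\ge e_u$. Then

$$
e_t\le\sqrt k\,\tau_t,\qquad0\le\partial\tau\le\|\partial E\|/\sqrt k .
$$

Let $\Theta_t=\psi(\hat M_t/\tau_t)$ and $\mu_t=\sum_i\min(\sigma_i(N_t),\tau_0)\le k\tau_0$, where $\sigma_i$ denotes the $i$th singular value. For $z\ge0$ we have $\tau\sin^2\psi(z/\tau)\le\min(z,\tau)$. Mirsky's inequality gives $\sum_{i\le r}|\sigma_i(M_t)-\sigma_i(N_t)|\le\sqrt r\,e_t$. Hence

$$
\tau_t\|\sin\Theta_t\|^2\le\mu_t+(\sqrt k+\sqrt r)e_t\le2\gamma r\,\tau_t. \tag{A.10}
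$$

So Lemma A.2 applies, and $\|P_t\|^2\le4\gamma$.

In each proof we construct matrices $D_t$ with

$$
\langle S_t,D_tD_t^\top\rangle/\tau_t\le\langle S_t,\hat N_t^+\rangle+\alpha e_t^2/16. \tag{A.11}
$$

Together with (A.8), (A.9) and Lemma A.2, this gives

$$
H(M)-H(N)+\mathcal B\le\mathcal B/8+4\beta\|K\|^2+4\mathcal D(K),\qquad K_t=D_t\otimes P_t. \tag{A.12}
$$

We always use Lemma A.3 with $\delta=\eta\alpha/(\alpha+d)$, where $\eta\in(0,1)$ is an absolute constant fixed at the end. Then $d\delta\le\eta\alpha$, and $\Lambda\le C_\eta L$ for a constant $C_\eta$ depending only on $\eta$. The constants hidden in $\lesssim$ do not depend on $\eta$.

### A.2 Proof of Theorem 2.1

A balanced factorization of $N$ minimizes $F$ at operating rank $k$. So $N$ is stationary by Lemma A.1. Take any $\tau_0>24\lambda_1/\alpha$.

*Step 1: the test matrices.* Put $\Theta_t^\circ=\psi(\hat N_t/\tau_t)$ and $Q_t=\sin^2\Theta_t^\circ=\hat N_t^+(\tau_tI+\hat N_t^+)^{-1}$. Define the block rows

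$$
Z_t=\big[\,\sin^2\Theta_t^\circ,\ \ \sin\Theta_t^\circ\cos\Theta_t^\circ\,\big],\qquad D_t=\tau_tZ_t+\big[\,\tfrac12\hat E_t,\ \ 0\,\big].
$$

Then $Z_tZ_t^\top=Q_t$, and

$$
\|Z_t\|^2\le k,\qquad\tau_t\|Z_t\|^2\le\mu_t+\sqrt k\,e_t,\qquad\|\partial Z\|\le\sqrt2\,\|\partial\Theta^\circ\| .
$$

We drop the index $t$ for a moment. The matrix $\hat E^2$ is block diagonal, so $\langle S,\hat E^2\rangle=2\lambda_1e^2$. Also $(\tau I+\hat N)Q=\hat N^+$. By (A.3),

$$
\frac{\langle S,DD^\top\rangle}{\tau}=\tau\langle S,Q\rangle+\operatorname{tr}(S\hat EQ)+\frac{\lambda_1e^2}{2\tau}=\langle S,\hat N^+\rangle+2\lambda_1\langle\hat M^-,Q\rangle+\frac{\lambda_1e^2}{2\tau}.
$$

Since $Q\preceq\hat N^+/\tau$, (A.2) bounds the last two terms by $3\lambda_1e^2/(2\tau)$. This proves (A.11).

*Step 2: the size of $K$.* We have $\|D_t\|^2\lesssim\tau_t(\mu_t+\sqrt k\,e_t)$. By (A.10),

$$
\|K_t\|^2\lesssim\frac{(\mu_t+\sqrt k\,e_t)(\mu_t+\sqrt r\,e_t)}{r}\lesssim\frac{\mu_t^2}{r}+\frac{\mu_te_t}{\sqrt r}+\gamma e_t^2 .
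$$

Use $\mu_t^2\le k\tau_0\|N_t\|_*$ and Young's inequality to get

$$
\beta\|K\|^2\lesssim(\kappa\gamma+\eta)\mathcal B+\eta^{-1}\gamma^2\kappa\beta\,\tau_0\sum_t\|N_t\|_*. \tag{A.13}
$$

*Step 3: the variation of $K$.* On an edge,

$$
\partial K=\big(\partial\tau\,Z_t+[\tfrac12\partial\hat E,0]\big)\otimes P_t+\big(\tau_uZ_t+[\tfrac12\hat E_u,0]\big)\otimes\partial P+\tau_u\,\partial Z\otimes P_u .
$$

Lemma A.2 and (A.10) give

$$
\|\partial K\|^2\lesssim\gamma\|\partial E\|^2+\frac{(k\tau_0+\sqrt k\,e_u)\tau_u}{r}\|\partial\Theta\|^2+\frac{(k\tau_0+\sqrt r\,e_u)\tau_u}{r}\|\partial\Theta^\circ\|^2 .
$$

We apply Lemma A.3 twice, with $\omega_t=k\tau_0+\nu e_t$ and

$$
(V,p,\nu)=(M,r,\sqrt k)\qquad\text{or}\qquad(V,p,\nu)=(N,k,\sqrt r).
$$

In both cases $\nu\sqrt p=\gamma r$ and $k\tau_t\le\omega_t\le\nu\sqrt k\,\tau_t$. Put $b^2=\tau_0^2\sum_tp_t$. The four terms are bounded as follows.

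1. By Cauchy–Schwarz, $I_1/r\le\Lambda\gamma^2b\|s\|+\Lambda\gamma\|E\|\|s\|$.
2. We have $\partial\omega+\omega_u\partial\tau/\tau_u\le2\nu\|\partial E\|$. So $I_2/r\le2\Lambda\gamma\sqrt{\mathcal D(V)\mathcal D(E)}$.
3. For $V=M$, we have $\omega_u/\tau_t\le k$ and $\|\sin\Theta_t\|^2\le2\gamma r$. For $V=N$, we have $\omega_u/\tau_t\le\gamma r$ and $\|\sin\Theta^\circ_t\|^2\le k$. In both cases $I_3/r\le2\gamma\mathcal D(E)$.
4. We have $\omega_t\tau_tp_t/r\le\omega_t^2p_t/(kr)\le2\gamma^2\tau_0^2p_t+2e_t^2$. So $I_4/r\le2\eta\alpha(\gamma^2b^2+\|E\|^2)$.

By (A.8) and Young's inequality,

$$
\mathcal D(K)\lesssim(\gamma+\eta)\mathcal B+\eta^{-1}\Lambda^2\gamma^2\sum_{V=M,N}\Big(\mathcal D(V)+\frac{\|s\|^2}{\alpha}+\alpha b^2\Big), \tag{A.14}
$$

where $s$ and $b$ are those of $V$.

*Step 4: conclusion.* Insert (A.13) and (A.14) into (A.12), and let $\tau_0\downarrow24\lambda_1/\alpha$. In the limit, the last term of (A.13) is $\lesssim\eta^{-1}\gamma^2\kappa^2H(N)$. By (A.5), the limit also has $\alpha b^2\lesssim\|s\|^2/\alpha$.

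Since $\ell$ is nonnegative and $\beta$-smooth, $\|s\|^2\le\|\nabla\ell(V)\|^2\le2\beta\ell(V)$. Hence $\mathcal D(V)+\|s\|^2/\alpha\le2\kappa H(V)$. We obtain, for an absolute $C_1\ge1$,

$$
H(M)-H(N)+\mathcal B\le\big[\tfrac18+C_1(\kappa\gamma+\eta)\big]\mathcal B+C_1\eta^{-1}\gamma^2\kappa(\kappa+\Lambda^2)\big(H(M)+H(N)\big).
$$

Fix $\eta=1/(16C_1)$. If $C$ in (3) is large enough, then $\kappa\gamma\le\eta$ and the last coefficient is at most $\varepsilon/3$. Thus

$$
(1-\varepsilon/3)H(M)+\tfrac34\mathcal B\le(1+\varepsilon/3)H(N).
$$

For $\varepsilon\le1$ we have $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. Since $F(A,B)=H(M)$, the theorem follows. ∎

### A.3 Proof of Theorem 2.2

*Step 1: the test matrices.* Take $\tau_0=\sigma$ and put $x_t=e_t/\sqrt k$, so that $\tau_t=\sigma+x_t$. For $x\ge0$, define

$$
g_x(z)=\frac{\sqrt{z(\sigma+x)}}{z+x}\quad(z\ge\sigma),\qquad g_x(z)=0\quad(z\le0).
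$$

Then $0\le g_x\le1$. Logarithmic differentiation shows that, for $z\ge\sigma$, the derivatives in $x$ and $z$ are at most $1/(\sigma+x)$ and $1/\sigma$ in absolute value. Hence $g_x$ is $(1/\sigma)$-Lipschitz on its whole domain, which contains the spectrum of every $\hat N_t$.

Put $Z_t=g_{x_t}(\hat N_t)$ and

$$
D_t=(x_tI+\hat E_t)Z_t=\sqrt{\tau_t}\,(\hat N_t^+)^{1/2}-\hat M_tZ_t .
$$

Dropping the index and using (A.3),

$$
\langle S,DD^\top\rangle=\tau\langle S,\hat N^+\rangle+4\lambda_1\big\langle\hat M^-,\sqrt\tau\,Z(\hat N^+)^{1/2}\big\rangle+2\lambda_1\big\langle(\hat M^-)^2,Z^2\big\rangle .
$$

Here $\sqrt\tau\,Z(\hat N^+)^{1/2}\preceq\hat N^+$ and $Z^2\preceq\Pi$. By (A.2), the last two terms sum to at most $6\lambda_1e^2$. Since $\lambda_1\le c\alpha\sigma\le c\alpha\tau$, (A.11) holds when $c\le1/96$.

*Step 2: the size and variation of $K$.* The matrix $Z_t$ has rank at most $k$ and operator norm at most $1$. So $\|D_t\|\le3e_t$, and $\beta\|K\|^2\lesssim\kappa\gamma\mathcal B$. On an edge,

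$$
\begin{aligned}
\partial D={}&(\partial x\,I+\partial\hat E)Z_t+(x_uI+\hat E_u)\big[g_{x_t}(\hat N_t)-g_{x_u}(\hat N_t)\big]\\
&+(x_uI+\hat E_u)\big[g_{x_u}(\hat N_t)-g_{x_u}(\hat N_u)\big].
\end{aligned}
$$

The first term has norm at most $3\|\partial E\|$. The bracket in the second term has rank at most $k$ and operator norm at most $\partial x/\tau_u$. So the second term has norm at most $3e_u\,\partial x/\tau_u\le3\|\partial E\|$. The third has norm $\lesssim e_u\|\partial N\|/\sigma$.

The first condition in (4) gives

$$
\sum\nolimits_{\rm ed}e_t^2\|\partial N\|^2/\sigma^2\le\alpha\|E\|^2\le2\mathcal B. \tag{A.15}
$$

Since $e_u\le e_t$ and $\partial K=\partial D\otimes P_t+D_u\otimes\partial P$, we conclude that

$$
\mathcal D(K)\lesssim\gamma\mathcal B+\frac1r\sum\nolimits_{\rm ed}e_u^2\|\partial\Theta\|^2 .
$$

*Step 3: the angle term.* Apply Lemma A.3 with $V=M$, $p=r$ and $\omega_t=e_t^2/\tau_t$. Both $\omega_t$ and $e_t/\tau_t$ increase with $e_t$, and $e_t/\tau_t\le\min(\sqrt k,e_t/\sigma)$.

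1. We have $s_t\le\sqrt r\,\|\nabla_t\ell(N)\|_{\rm op}+\|\nabla_t\ell(M)-\nabla_t\ell(N)\|$. By (4) and (A.8),
$$
I_1/r\le\frac{c\Lambda}{L}\alpha\|E\|^2+\Lambda\gamma\|E\|\sqrt{2\beta\mathcal B}\lesssim\Big(\frac{c\Lambda}{L}+\Lambda\gamma\sqrt\kappa\Big)\mathcal B .
$$
2. We have $\partial\omega+\omega_u\partial\tau/\tau_u\le3(e_t/\tau_t)\|\partial E\|$ and $\|\partial M\|\le\|\partial E\|+\|\partial N\|$. By (A.15),
$$
I_2/r\le\frac{3\Lambda}{\sqrt r}\sum\nolimits_{\rm ed}\Big(\sqrt k\,\|\partial E\|^2+\frac{e_t\|\partial N\|}{\sigma}\|\partial E\|\Big)\lesssim\Lambda\gamma\mathcal B .
$$
3. Since $\omega_u/\tau_t\le k$, (A.10) gives $I_3/r\le2\gamma\mathcal D(E)$.
4. Since $\omega_t\tau_t=e_t^2$, we have $I_4/r\le\eta\alpha\|E\|^2$.

Thus (A.12) becomes, for an absolute $C_2$,

$$
H(M)-H(N)+\mathcal B\le\Big[\tfrac18+C_2\Big(\eta+\frac{c\Lambda}{L}+\kappa\gamma+\Lambda\gamma\sqrt\kappa\Big)\Big]\mathcal B .
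$$

Choose $\eta$ small, then $c$ small and $C$ large. By (3) and $\Lambda\le C_\eta L$, the bracket is at most $1/2$. This proves the inequality.

If $N$ minimizes $H$ at rank $r$, then $H(M)\ge H(N)$. So $\mathcal B=0$ and $M=N$. ∎

### A.4 Proof of Theorem 2.3

We use two published facts.

- [15]: Let $F$ be real analytic, and let $a>0$. A bounded sequence converges if $F(x^i)-F(x^{i+1})\ge a\|\nabla F(x^i)\|\|x^{i+1}-x^i\|$ for all $i$, and if $F(x^{i+1})=F(x^i)$ implies $x^{i+1}=x^i$.
- [16]: Let $g$ be a $C^1$ self-map of Euclidean space with $\det Dg\ne0$ everywhere. The starts whose orbits converge to a fixed point where $Dg$ has spectral radius above $1$ form a null set.

Let $x$ collect all the factors. Each update in (2) has the form $x_j\leftarrow x_j-\rho\,\Pi_j^{-1}\nabla_jF(x)$. The operator $\Pi_j$ depends only on the other blocks, $F$ is quadratic in $x_j$, and $\lambda_1I\preceq\nabla^2_{jj}F\preceq\Pi_j$. The update is therefore affine in $x_j$, with eigenvalues in $[1-\rho,1)$. So the sweep $g$ is smooth and has $\det Dg\ne0$.

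Each update lowers $F$ by at least $\lambda_1/2$ times the squared step. The iterates thus stay in a compact sublevel set. There $\nabla F$ is Lipschitz and the $\Pi_j$ are bounded. Consequently, for some constant $C'$,

$$
F(x)-F(g(x))\ge\tfrac{\lambda_1}{2}\|g(x)-x\|^2,\qquad\|\nabla F(x)\|\le C'\|g(x)-x\|. \tag{A.16}
$$

The first fact gives convergence, and (A.16) shows that the limit is stationary.

Let $x^*$ be a stationary point at which $F_2(y)=\frac12\nabla^2F(x^*)[y,y]$ takes a negative value. The derivative $\mathcal J=Dg(x^*)$ is the same sweep applied to $F_2$, with the $\Pi_j$ frozen at $x^*$. So (A.16) holds for $F_2$ and $\mathcal J$. Also $|F_2(y)|$ is at most a constant times $\|\nabla F_2(y)\|^2$. Hence $F_2(\mathcal Jy)\le F_2(y)-a'|F_2(y)|$ for some $a'>0$.

If $F_2(y)<0$, it follows that $\|\mathcal J^iy\|$ grows exponentially. So $\mathcal J$ has spectral radius above $1$, and the second fact completes the proof. ∎

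### A.5 Proofs of Theorems 3.1 and 3.2

Here $H=f$. Any factorization of a local minimizer of $f$ among videos of rank at most $r$ is a local minimizer of $F$.

*Proof of Theorem 3.1.* Let $\Pi_0,\Pi_1,\Pi_2$ be coordinate projections of ranks $k,r,r$ that sum to $I$. Let $Q_t=\Pi_1$ for odd $t$ and $Q_t=\Pi_2$ for even $t$. Let $d_t\in\{1,2\}$ be the number of neighbors of $t$, and let $a=1/\lambda_2\le k/(6r)$. Put

$$
M_t=aQ_t,\qquad X_t=M_t+d_t(Q_t-Q_{t+1})+\Pi_0,\qquad N_t=\Pi_0 .
$$

Then $\nabla_tf(M)=-\Pi_0$, so

$$
f(M+E)-f(M)=-\sum_t\operatorname{tr}(\Pi_0E_t)+\tfrac12\|E\|^2+\tfrac12\mathcal D(E).
$$

Let $E$ be small, with $M+E$ of rank at most $r$. The Schur complement of the $Q_t$ block vanishes, which gives

$$
(I-Q_t)E_t(I-Q_t)=\lambda_2(I-Q_t)E_tQ_tE_t(I-Q_t)+O(\|E\|^3).
$$

Put $y_t=\|\Pi_0E_tQ_t\|^2+\|Q_tE_t\Pi_0\|^2$. The identity shows that $\operatorname{tr}(\Pi_0E_t)\le\lambda_2y_t/2+O(\|E\|^3)$.

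For a neighbor $u$ of $t$, the identity at $u$ shows that $\Pi_0E_uQ_t$ and $Q_tE_u\Pi_0$ are $O(\|E\|^2)$. Hence $\|E_t-E_u\|^2\ge y_t+y_u-O(\|E\|^3)$. It follows that $f(M+E)-f(M)\ge\frac12\|E\|^2-O(\|E\|^3)$. So $M$ is a local minimizer.

Direct computation gives

$$
f(M)=r\sum_td_t^2+\frac{kT}{2}+r(T-1)a,\qquad f(N)=r\sum_td_t^2+2r(T-1)a+\frac{rTa^2}{2}.
$$

Thus $f(M)-f(N)\ge kT/4$ and $0<f(N)\le5rT$, which proves the ratio. Finally, $\|N_t-X_t\|_{\rm op}=d_t+a\le3$. ∎

*Proof of Theorem 3.2.* Let $\mathbf e_i$ be the coordinate vectors. List the $n^2$ pairs $(\mathbf e_i,\mathbf e_i)$ and $(\mathbf e_i,\mathbf e_i+\mathbf e_j)$, $j\ne i$, as $(a_t,b_t)$. Put

$$
N_t=-a_tb_t^\top,\qquad X_t=N_t+\sum_uw_{tu}(N_t-N_u).
$$

Then $f(N+E)=f(N)+\frac12\|E\|^2+\frac12\mathcal D(E)$. So $N$ is the unique unconstrained minimizer.

Let $\mathcal K$ be the compact set of videos $E$ such that $\det(N_t+E_t)=0$ and $\|E_t-I\|_{\rm op}\le1/2$ for all $t$. It does not depend on $\lambda_2$. It contains the constant video $I$, because $b_t^\top a_t=1$. It contains no other constant video $E_0$, because the equations $b_t^\top E_0^{-1}a_t=1$ force $E_0^{-1}=I$.

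A minimizer of $f(N+E)$ over $\mathcal K$ satisfies $\lambda_2\sum_t\|E_{t+1}-E_t\|^2\le Tn$. As $\lambda_2\to\infty$, these minimizers therefore converge to the constant video $I$. For large $\lambda_2$ the norm constraints are inactive. Then $N+E$ is a local minimizer among videos of rank at most $n-1$, and it differs from $N$. ∎

### A.6 Proof of Theorem 4.1

*Step 1: Assumption A.* Let $x_t$ be the values of a video at one pixel, and let $I$ be a window of $h$ consecutive frames. Write $\Sigma_I$ for the sum of the squared increments of $x$ within $I$. For $t,t'\in I$, we have $x_t^2\le2x_{t'}^2+2h\Sigma_I$. Average over the observed $t'$ and sum over $t$:

$$
\sum_{t\in I}x_t^2\le\frac2q\sum_{t\in I\text{ observed}}x_t^2+2h^2\Sigma_I .
$$

Cover the frames by windows so that no frame is used more than twice, and sum over pixels. Since $\lambda_2=h^2$, Assumption A holds with $\alpha=q/4$ and $\beta=2$. Thus $\kappa=8/q$ and $L\le\log(3+8h^2/q)$. The hypothesis on $r$ implies (3).

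*Step 2: the noise.* Let $\zeta_t=P_{\Omega_t}(\xi_t)$. For an interval $I$, the matrix $\sum_{t\in I}\zeta_t$ has independent centered Gaussian entries of variance at most $\varsigma^2|I|$. Its expected operator norm is at most $\varsigma\sqrt{|I|}(\sqrt m+\sqrt n)$. Apply Gaussian concentration and a union bound over at most $T^2$ intervals. With probability at least $1-e^{-(m+n)}$,

$$
\Big\|\sum_{t\in I}\zeta_t\Big\|_{\rm op}\lesssim\varsigma\sqrt{|I|\,\bar n}\qquad\text{for every interval }I. \tag{A.17}
$$

We work on this event. We have $\nabla_t\ell(N)=-\zeta_t+\lambda_3(N_t-Y_t)$ and $\sum_uw_{tu}\|N_t-N_u\|^2\le2h^2v^2$. So the hypothesis on $\sigma$ implies (4). By Theorem 2.2, every second-order point has $H(M)\le H(N)$.

*Step 3: the error.* Put $E=N-M$ and $\mathcal B=\mathcal B(N,M)$. Since $f$ is quadratic, $\mathcal B(N,M)=\mathcal B(M,N)$. Expand $H(M)\le H(N)$ around $N$, and use $\|N_t\|_*-\|M_t\|_*\le\sqrt k\,\|E_t\|$. This gives

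$$
\mathcal B\le|\langle\zeta,E\rangle|+hv\sqrt{T\mathcal D(E)}+\big(\lambda_1\sqrt{kT}+\lambda_3\|Y-N\|\big)\|E\|. \tag{A.18}
$$

Partition the frames into at most $T/h$ intervals, each of length between $h$ and $2h$. In each interval $I$, sum by parts from the frame where $\|E_t\|$ is smallest. The matrices $E_t$ and their increments have rank at most $4r$. By (A.17),

$$
\Big|\sum_{t\in I}\langle\zeta_t,E_t\rangle\Big|\lesssim\varsigma\sqrt{hr\bar n}\,\Big(\min_{t\in I}\|E_t\|+\sum_{t,t+1\in I}\|E_{t+1}-E_t\|\Big).
$$

Apply Cauchy–Schwarz within each interval and then across intervals:

$$
|\langle\zeta,E\rangle|\lesssim\varsigma\sqrt{r\bar nT/h}\;\big(\|E\|^2+\mathcal D(E)\big)^{1/2}.
$$

By (A.8), $\|E\|^2+\mathcal D(E)\le10\mathcal B/q$. Substituting into (A.18) and solving for $\mathcal B$ proves the theorem. ∎
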